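\documentclass[pre,showkeys]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Exact constraint-check exponent of model d-k-CSP with long sublinear scopes,\\ for classical and quantum algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Model d-k-CSP, with $n$ variables, domain size $d$ and scope length $k$, is believed to generate instances that are hard for all algorithms. We prove this, with no complexity assumption, for algorithms that access the constraints by checking tuples of values. Suppose that $k\to\infty$, that $d^k$ is superpolynomial in $n$, and that the normalized constraint density $r\in(0,1)$ is fixed. Then $d^{(r+o(1))k}$ constraint checks are necessary and sufficient for a classical algorithm to find a solution, when other computation is free. If $k=o(n)$, the same is true for quantum algorithms, so neither adaptivity nor quantum search improves the exponent. For $k=bn$ the quantum exponent lies between $rk/(1+b)$ and $r\min(k,n/2)$, and we do not close this gap for $0<b<1$. The results extend to vanishing densities and to assignments that violate a given fraction of the constraints.
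\end{abstract}
\maketitle

\section{Introduction}

A constraint satisfaction problem (CSP) asks for values of $n$ variables that obey a list of constraints. Random CSPs are studied in statistical physics and computer science largely because they seem to be hard on typical instances, even at densities where solutions are abundant. How hard they are, and from which density, is a basic question of the area.

For K-SAT and Coloring the usual explanation is geometric. Well before the satisfiable-unsatisfiable transition, the solutions split into distant clusters \cite{MMZ,Krzakala}, at about the density where the known efficient algorithms stop working \cite{ACO}. This picture has led to rigorous lower bounds for stable algorithms and low-degree polynomials \cite{Gamarnik,BH}. Such bounds concern restricted classes of algorithms.

Model RB \cite{XuLi} and its generalization, model d-k-CSP \cite{FSX}, let the domain size $d$ or the scope length $k$ grow with $n$. They have an exactly known transition at normalized density $r=1$. Xu, Gong and Zhou \cite{XGZ} studied model d-k-CSP with $k\to\infty$. They showed that for $1/2<r<1$ the solutions form many small and well-separated cluster-regions, and gave numerical evidence that these are widely distributed. They proposed this structure as the reason why instances with $r$ near 1 are hard, but did not prove hardness. Rigorous evidence for models of this family includes resolution lower bounds \cite{XuLi06}. For a related SAT ensemble with long clauses, near-exhaustive hardness has recently been put forward as a hypothesis. It is supported by bounds for particular search procedures and by a clause-query bound for deciding satisfiability near the threshold; see \cite{WuXu} and the references there.

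In this article we measure hardness by the number of \emph{constraint checks}, a standard measure of the work done by a CSP solver \cite{HE}. A check asks whether one tuple of values is allowed by one constraint. Suppose that $k\to\infty$, that $d^k$ is superpolynomial in $n$, and that $0<r<1$ is fixed. We prove that the best classical algorithm needs
$$d^{(r+o(1))k}$$
checks to find a solution, and that for $k=o(n)$ the best quantum algorithm needs the same number. The lower bounds are also bounds on the running time of every algorithm that reads the instance through checks. The matching algorithm chooses all its checks in advance; we make no claim that its running time is optimal. For $r>1/2$ the quantum bound exceeds the square root of the instance size, although a solution is verified by a single check per constraint.

The proofs use several earlier ideas. The analogous question for cliques in random graphs was studied by Feige {\it et al} \cite{FGNRT}; there adaptivity helps, and their bounds do not match. Solving d-k-CSP can be viewed as the search problem of Yamakawa and Zhandry \cite{YZ}, applied to the code that lists the restrictions of an assignment to the scopes. Our classical argument is the list-recovery argument of \cite{YZ,HIOS}. For the codes in \cite{YZ}, however, quantum algorithms have a superpolynomial advantage, so a classical bound says little about the quantum case. Our quantum argument uses Zhandry's way of recording queries \cite{Zhandry} together with conditioning on a planted certificate. This combination is due to Belovs \cite{Belovs} and to Gilani and Zhou \cite{GZ}, who applied it to $k$-distinctness and subgraph detection, respectively. Lemma \ref{lem:quantum} is a version of their argument, with weights like those of dual learning graphs \cite{BR}. We add a covering bound for random scopes, a reduction of the tables to independent cells, a construction of the weights by repeated convex projection, and the matching algorithm.

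Sec.~\ref{sec:model} gives the definitions and the main theorems, and Sec.~\ref{sec:method} outlines the method. The lower bounds are proved in Secs.~\ref{sec:cover}--\ref{sec:quantum} and the upper bounds in Sec.~\ref{sec:upper}. Consequences are collected in Sec.~\ref{sec:summary}, and scopes of linear length are discussed in Sec.~\ref{sec:linear}.

\section{Model d-k-CSP, definitions and results}\label{sec:model}

An instance has $n$ variables with domain $[d]=\{1,\dots,d\}$, $d\ge2$, and $t$ independent constraints. Constraint $c$ has a uniformly random scope $S_c\subseteq[n]$ of size $k$. It forbids a uniformly random set of exactly $pd^k$ tuples in $[d]^{S_c}$, where $0<p<1$ is a constant. (Rounding $pd^k$ is harmless, because our estimates are locally uniform in $p$.) The density $r$ and the average degree $\Delta$ of a variable are defined by
$$t=r\,\frac{n\ln d}{-\ln(1-p)},\qquad \Delta=\frac{tk}{n}.$$
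Thus $(1-p)^t=d^{-rn}$ and $(1-p)^{\Delta}=d^{-rk}$. The parameters $d,k,r$ may depend on $n$, and ``w.h.p.'' means with probability tending to 1. Our standing assumption is
\begin{equation}\label{eq:ass}
r=O(1),\qquad \frac{\Delta}{\ln(nd)}\to\infty .
\end{equation}
For fixed $r>0$ this says exactly that $k\to\infty$ and $k\ln d/\ln n\to\infty$. In general it implies $k\to\infty$, $t\ge\Delta\to\infty$ and $\ln t=o(\Delta)$.

An \emph{entry} is a pair $(c,y)$ with $y\in[d]^{S_c}$. Its value is 1 if $c$ forbids $y$, and 0 otherwise. The \emph{entries of an assignment} $x\in[d]^n$ are the $t$ entries $(c,x|_{S_c})$.

An algorithm is given the scopes, may compute without limit, and outputs an assignment. A classical check returns the value of one entry, and checks may be adaptive and randomized. A quantum check is the unitary $|e,w\rangle\mapsto|e,w\oplus\mathrm{value}(e)\rangle$, where $e$ is an entry and $w$ is a bit. A quantum algorithm alternates checks with unitaries that do not depend on the values, and then measures its output.

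Fix a constant $f\in[0,p)$. An assignment is \emph{acceptable} if it violates at most $ft$ constraints, and an algorithm \emph{succeeds} if its output is acceptable. Let $\pi$ be the probability that a fixed assignment is acceptable, and define $s$ by
$$\pi=P(\mathrm{Bin}(t,p)\le ft)=d^{-sn}.$$
The main case is $f=0$, where the acceptable assignments are the solutions and $s=r$. In general
\begin{equation}\label{eq:kl}
\ln\frac1\pi=\Big(f\ln\frac fp+(1-f)\ln\frac{1-f}{1-p}+o(1)\Big)t ,
\end{equation}
so $sn\ln d=\Theta(t)$ and $sk\ln d=\Theta(\Delta)$.

\begin{theorem}\label{thm:main}
Assume (\ref{eq:ass}) and fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $\limsup s<1$, a deterministic algorithm with at most $d^{(1+\epsilon)sk}$ non-adaptive checks succeeds w.h.p. So does a quantum algorithm with at most $d^{(1+\epsilon)sn/2}$ checks.
\item[(b)] Every classical algorithm with at most $d^{(1-\epsilon)sk}$ checks succeeds with probability $o(1)$.
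\item[(c)] Every quantum algorithm with at most $d^{(1-\epsilon)sk/(1+k/n)}$ checks succeeds with probability $o(1)$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) follow from a bound on the success probability.

\begin{theorem}\label{thm:tail}
Assume (\ref{eq:ass}) and fix $\epsilon>0$. W.h.p.\ the scopes have the following property. For every $Q\ge1$ and every algorithm with at most $Q$ checks, the success probability given the scopes is at most
$$e^{\epsilon t}\,\pi\,Q^{n/k}\quad\text{(classical)},\qquad\qquad e^{\epsilon t}\,\pi\,Q^{n/k+1}\quad\text{(quantum)}.$$
\end{theorem}

Indeed, for the numbers of checks in (b) and (c), the quantities $\pi Q^{n/k}$ and $\pi Q^{n/k+1}$ are respectively at most $\pi^{\epsilon}=e^{-\Omega(t)}$. It remains to apply Theorem \ref{thm:tail} with a small enough constant.

\section{Method to count constraint checks}\label{sec:method}

One check gives information on $d^{n-k}$ assignments, so checks cannot be charged to single assignments. We count instead the assignments on which an algorithm has made a little progress, meaning that a small fraction $\eta$ of their entries has been checked. There are three steps.

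Firstly, whichever $Q$ entries are checked, only about $Q^{n/k}$ assignments reach this level. This is a property of the scopes alone.

Secondly, an assignment that has just reached this level is still acceptable with probability only about $\pi$. This gives the classical bound. For a quantum algorithm we bound the amplitude that crosses the level in each step, which costs one more factor $Q$.

Thirdly, acceptable assignments are distributed so widely that a fixed box with slightly more than $1/\pi$ points contains one. All points of the box together have only about $\pi^{-k/n}$ entries. This gives the algorithm.

We write $H(\eta)=-\eta\ln\eta-(1-\eta)\ln(1-\eta)$. We use the Chernoff bounds, which also hold for sums of independent hypergeometric variables \cite{Hoeffding}. We also use Shearer's lemma \cite{CGFS}: if $X\subseteq[d]^V$ and every element of $V$ lies in at least $\delta>0$ of the sets $V_1,\dots,V_j\subseteq V$, then $|X|^{\delta}$ is at most the product of the sizes of the projections of $X$ on $V_1,\dots,V_j$.

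\section{The number of assignments covered by a set of entries}\label{sec:cover}

Fix $0<\eta<1/2$ and put
$$j=\lceil\eta t\rceil,\qquad a=\frac{n}{(1-\eta)k}>1 .$$

\begin{lemma}\label{lem:cover}
W.h.p.\ the scopes have the following property. For every set $K$ of entries, at most $e^{(H(\eta)+\eta+o(1))t}|K|^a$ assignments have $j$ or more entries in $K$. The term $o(1)$ does not depend on $K$.
\end{lemma}

\begin{proof}
Let $u=\lceil\eta t/\ln(nd)\rceil$. For a set $F$ of $j$ constraints and a set $U$ of $u$ variables, $\sum_{c\in F}|S_c\cap U|$ is a sum of independent hypergeometric variables. By (\ref{eq:ass}) its mean is
$$\mu=\frac{jku}{n}\ge\frac{\eta^2t\Delta}{\ln(nd)}=\omega(t).$$
The sum is below $(1-\eta)\mu$ with probability at most $e^{-\eta^2\mu/2}$. There are at most $2^tn^u=e^{O(t)}$ pairs $(F,U)$, so w.h.p.\ this happens for none of them.

Then, for every $F$, fewer than $u$ variables lie in fewer than $\delta=(1-\eta)jk/n$ scopes of $F$. Let $V$ be the set of the other variables. Consider the assignments whose entries for all $c\in F$ lie in $K$. By Shearer's lemma applied to the sets $S_c\cap V$, they have at most $|K|^{j/\delta}=|K|^a$ restrictions to $V$. Each restriction has at most $d^{u-1}\le e^{\eta t}$ extensions. Summing over the $\binom tj\le e^{(H(\eta)+o(1))t}$ sets $F$ proves the lemma.
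\end{proof}

From here to the end of Sec.~\ref{sec:quantum} we fix scopes with this property.

\section{Independent cells and classical algorithms}\label{sec:classical}

The values in one table are dependent, because the number of forbidden tuples is fixed. We remove the dependence by generating the table in two steps.

First order its $d^k$ entries uniformly at random, and cut the order into consecutive \emph{cells} with fixed sizes between $k$ and $2k$. Then, in the cell occupying positions $y+1,\dots,y'$, forbid a uniformly random set of $\lfloor py'\rfloor-\lfloor py\rfloor$ entries, independently for different cells. Exactly $pd^k$ entries are forbidden, and the law of the table is invariant under permutations of the entries. It is therefore the law of the model.

We condition on the orders for all constraints; the bounds below do not depend on them. Let $\xi_i$ be the list of values in cell $i$, and let $I_x$ be the set of the $t$ cells that contain the entries of $x$. Put $\kappa=2/\min(p,1-p)$. For large $n$ we have three properties.
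\begin{enumerate}
\item[(P1)] The $\xi_i$ are independent, and each entry takes each of its two values with probability at least $1/\kappa$.
\item[(P2)] Each assignment is acceptable with probability at most $\pi'=e^{\kappa t/k}\pi=e^{o(t)}\pi$.
\item[(P3)] For every set $D$ of cells, at most $C|D|^a$ assignments $x$ have $|I_x\cap D|\ge j$. Here $C=e^{(H(\eta)+\eta+o(1))t}\ge1$.
\end{enumerate}
Properties (P1) and (P2) hold because an entry is forbidden with probability within $1/k$ of $p$. Property (P3) follows from Lemma \ref{lem:cover}, since $D$ contains at most $2k|D|$ entries and $a\ln(2k)=O(t\ln n/\Delta)=o(t)$.

In proving Theorem \ref{thm:tail} we may take $Q$ to be an integer with $Q^{n/k}\le1/\pi$, as the bounds are otherwise trivial. By (\ref{eq:kl}) we then have
\begin{equation}\label{eq:Q}
Q\le e^{O(t)},\qquad Q^a\le e^{O(\eta t)}Q^{n/k},
\end{equation}
where the implied constants depend only on $p$ and $f$.

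\begin{proof}[Proof of Theorem \ref{thm:tail} for classical algorithms]
We may fix the random bits of the algorithm and let each check reveal a whole cell. Call $x$ \emph{marked} at the first moment when $j$ cells of $I_x$ have been revealed or $x$ is output. By (P3), at most $CQ^a+1$ assignments are ever marked.

When $x$ is marked, at most $j$ of its entries have been revealed. Its other entries are independent of the history. By (P1) and (P2), the conditional probability that $x$ is acceptable is at most $\kappa^j\pi'$. The output is always marked, so the success probability is at most
$$\sum_xP(x\text{ is marked})\,\kappa^j\pi'\le(CQ^a+1)\kappa^j\pi' .$$
By (\ref{eq:Q}) this is at most $e^{\epsilon t}\pi Q^{n/k}$ when $\eta$ is small and $n$ is large.
\end{proof}

\section{Quantum algorithms}\label{sec:quantum}

A quantum algorithm has no moment at which an assignment is marked. We replace the mark by a weight. For $1\le J\le t$ and $G\ge1$, a system of \emph{$(J,G)$-weights} consists of numbers $\alpha_D(x)\in[0,1]$, indexed by assignments $x$ and sets $D$ of at most $Q$ cells, such that
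\begin{enumerate}
\item[(W1)] $\alpha_\emptyset(x)=1$ for all $x$;
\item[(W2)] $\alpha_D(x)=0$ whenever $|D\cap I_x|\ge J$;
\item[(W3)] $\sum_x(\alpha_D(x)-\alpha_{D\cup\{i\}}(x))^2\le G$ whenever $|D\cup\{i\}|\le Q$.
\end{enumerate}

\subsection{From weights to the success probability}

\begin{lemma}\label{lem:quantum}
If $(J,G)$-weights exist, every quantum algorithm with $Q$ checks succeeds with probability at most $\Lambda(1+Q\sqrt G)^2$, where
$$\Lambda=\pi'\sum_{l\le J}\binom tl\kappa^l .$$
\end{lemma}

\begin{proof}
We regard a state of the algorithm as a vector-valued function $\psi(\xi)$ of the cells, with norm $\|\psi\|^2=\E_\xi|\psi(\xi)|^2$. Let $\E_i$ be the operator that averages over $\xi_i$. By independence the $\E_i$ are commuting orthogonal projections. Hence the operators
$$P_D=\prod_{i\in D}(1-\E_i)\prod_{i\notin D}\E_i$$
are mutually orthogonal projections whose sum is the identity. Operators that do not depend on $\xi$ commute with every $P_D$.

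Let $O$ be the check operator. For an entry $e$ in cell $i$ and a set $D\not\ni i$, define the \emph{block} $(e,D)$ as the part of the range of $P_D+P_{D\cup\{i\}}$ in which the query register holds $e$. The blocks form an orthogonal decomposition of the space. When the register holds $e$, the operator $O$ depends only on $\xi_i$, so it commutes with $\E_{i'}$ for all $i'\ne i$. Thus $O$ preserves every block. The initial state lies in the range of $P_\emptyset$. By induction, the state after $\nu$ checks has components only on sets $D$ with $|D|\le\nu$.

Let $\Pi_x$ be multiplication by the indicator that $x$ is acceptable. It commutes with $O$ and with the other unitaries of the algorithm. Put
$$R_x=\sum_{D:\,|D\cap I_x|\le J}P_D,\qquad A_x=\sum_{D:\,|D|\le Q}\alpha_D(x)P_D .$$

(1) We first show that
\begin{equation}\label{eq:norm}
\|\Pi_xR_x\|^2\le\Lambda .
\end{equation}
Write $\Pi_x=\sum_z\Pi_z$, where $z\in\{0,1\}^{I_x}$ runs over the acceptable patterns of values of the entries of $x$. Here $\Pi_z=\prod_{i\in I_x}\chi_i$, and $\chi_i$ is the indicator that the entry of $x$ in cell $i$ has value $z_i$. Let $b_i=\E\chi_i\ge1/\kappa$, so that $z$ has probability $P(z)=\prod_ib_i$. We have $\|\chi_i\E_i\chi_i\|=b_i$ and $\|\chi_i(1-\E_i)\chi_i\|\le1$. Moreover
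$$R_x=\sum_{T\subseteq I_x,\ |T|\le J}\ \prod_{i\in T}(1-\E_i)\prod_{i\in I_x\setminus T}\E_i .$$
Therefore
$$\|\Pi_zR_x\|^2=\|\Pi_zR_x\Pi_z\|\le\sum_{|T|\le J}\ \prod_{i\in I_x\setminus T}b_i\le P(z)\sum_{l\le J}\binom tl\kappa^l .$$
The $\Pi_z$ have orthogonal ranges, so summing over $z$ and using (P2) gives (\ref{eq:norm}).

(2) Next we bound the effect of one check. Let $\psi$ be the state just before one of the $Q$ checks, and let $\psi_{e,D}$ be its component in block $(e,D)$. Only blocks with $|D|\le Q-1$ occur. On such a block, with $i$ the cell of $e$,
$$[A_x,O]=\big(\alpha_{D\cup\{i\}}(x)-\alpha_D(x)\big)\,[P_{D\cup\{i\}},O].$$
For an orthogonal projection $P$, the commutator $[P,O]=\frac12[2P-1,O]$ has norm at most 1. By (W2) the coefficient vanishes unless $|D\cap I_x|<J$, and in that case the block lies in the range of $R_x$. So $[A_x,O]\psi$ lies in the range of $R_x$. By (\ref{eq:norm}) and (W3),
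\begin{equation}\label{eq:step}
\sum_x\|\Pi_x[A_x,O]\psi\|^2\le\Lambda\sum_{e,D}\|\psi_{e,D}\|^2\sum_x\big(\alpha_{D\cup\{i\}}(x)-\alpha_D(x)\big)^2\le\Lambda G .
\end{equation}

(3) Define the progress of a state by
$$\Phi(\psi)=\Big(\sum_x\|\Pi_x(1-A_x)\psi\|^2\Big)^{1/2}.$$
It is zero initially, by (W1). It is unchanged by the unitaries that do not depend on $\xi$. For a check we have
$$\Pi_x(1-A_x)O\psi=O\,\Pi_x(1-A_x)\psi-\Pi_x[A_x,O]\psi ,$$
so (\ref{eq:step}) and the triangle inequality give $\Phi(O\psi)\le\Phi(\psi)+\sqrt{\Lambda G}$. The final state $\psi$ therefore has $\Phi(\psi)\le Q\sqrt{\Lambda G}$.

Let $M_x$ be the projection on output $x$. It commutes with $\Pi_x$ and $A_x$. The square root of the success probability is
$$\Big(\sum_x\|M_x\Pi_x\psi\|^2\Big)^{1/2}\le\Phi(\psi)+\Big(\sum_x\|\Pi_xA_xM_x\psi\|^2\Big)^{1/2}.$$
We have $A_x=R_xA_x$ by (W2), $\|A_x\|\le1$, and $\sum_x\|M_x\psi\|^2=1$. So by (\ref{eq:norm}) the last term is at most $\sqrt\Lambda$, which proves the lemma.
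\end{proof}

\subsection{Construction of the weights}

The indicator of $|D\cap I_x|<j$ gives $(j,CQ^a)$-weights. These already suffice for Theorem \ref{thm:main}(c) when $k=o(n)$. The next lemma saves almost a factor $Q$ in $G$, which matters for longer scopes. The idea is to set aside the cells that are shared by very many covered assignments. There are few such cells, so they can be treated again in the same way. A convex projection makes this selection change slowly with $D$. Convex programs serve a similar purpose in differential privacy \cite{RS}.

\begin{lemma}\label{lem:weights}
Let $h\ge2$ be an integer with $hj\le t$. Then $(hj,G)$-weights exist with
$$G=C(4j)^{2h+2}Q^{a-1+1/h}.$$
\end{lemma}

\begin{proof}
Put $\tau=(4j)^2CQ^{a-1+1/h}$. Consider pairs $(\beta,v)$, where $\beta$ is a real function on assignments and $v$ is a real function on cells. Give them the Euclidean norm $(\|\beta\|_2^2+\tau\|v\|_2^2)^{1/2}$. Let $\mathcal K$ be the closed convex set defined by
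$$\beta(x)\ge0,\qquad \beta(x)\ge\sum_{i\in T}v(i)-(j-1)\qquad\text{for all $x$ and all $T\subseteq I_x$ with $|T|=j$.}$$

Given $D$, let $u_0$ be its indicator function. For $l=0,\dots,h-1$, let $(\beta_l,v_l)$ be the point of $\mathcal K$ nearest to $(0,u_l)$, and put
$$z_l=u_l-v_l,\qquad u_{l+1}(i)=\min\{1,\max\{0,\,4jz_l(i)-1\}\}.$$
The weights are
$$\alpha_D(x)=\max\Big\{0,\ 1-2\sum_{l<h}\beta_l(x)\Big\}.$$

(W1) The origin belongs to $\mathcal K$. So for $D=\emptyset$ all $u_l$ and $\beta_l$ vanish.

(W2) We claim that the support of $u_l$ has size at most $\theta_l=Q^{1-l/h}$. This is true for $l=0$. Assume it for $l$, and let $\beta$ be the indicator of the assignments $x$ for which at least $j$ cells of $I_x$ lie in that support. Since $0\le u_l\le1$, we have $(\beta,u_l)\in\mathcal K$. By the choice of the nearest point and (P3),
$$\tau\|z_l\|_2^2\le\|\beta\|_2^2\le C\theta_l^a .$$
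A cell with $u_{l+1}(i)>0$ has $z_l(i)>1/(4j)$. The number of such cells is therefore at most $(4j)^2C\theta_l^a/\tau\le\theta_lQ^{-1/h}$, which proves the claim. In particular $u_h$ is nonzero on at most one cell.

Now let $|D\cap I_x|\ge hj$, and suppose that $\beta_l(x)<1/2$ for all $l<h$. A cell with $u_l(i)=1$ and $u_{l+1}(i)<1$ has $z_l(i)<1/(2j)$, hence $v_l(i)>1-1/(2j)$. If $I_x$ contained $j$ such cells, the definition of $\mathcal K$ would give $\beta_l(x)>1/2$. So the number of cells of $I_x$ with $u_l(i)=1$ drops by at most $j-1$ in each round. At least $h\ge2$ cells then have $u_h(i)=1$, a contradiction. Hence some $\beta_l(x)\ge1/2$, and $\alpha_D(x)=0$.

(W3) Let primes denote the objects built from $D\cup\{i\}$. The map that sends a point to its difference from its nearest point in a closed convex set is 1-Lipschitz. It sends $(0,u_l)$ to $(-\beta_l,z_l)$, so
$$\|\beta_l-\beta_l'\|_2^2+\tau\|z_l-z_l'\|_2^2\le\tau\|u_l-u_l'\|_2^2 .$$
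Also $\|u_{l+1}-u'_{l+1}\|_2\le4j\|z_l-z'_l\|_2$ and $\|u_0-u_0'\|_2\le1$. By induction $\|u_l-u_l'\|_2\le(4j)^l$, and so $\|\beta_l-\beta_l'\|_2\le\sqrt\tau\,(4j)^l$. It follows that
$$\|\alpha_D-\alpha_{D\cup\{i\}}\|_2\le2\sqrt\tau\sum_{l<h}(4j)^l\le\sqrt\tau\,(4j)^h=\sqrt G ,$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail} for quantum algorithms]
Take constants $h\ge2$ and $\eta$ with $h\eta<1/2$. By Lemmas \ref{lem:quantum} and \ref{lem:weights}, the success probability is at most
$$4\Lambda Q^2G=4\Lambda C(4j)^{2h+2}Q^{a+1+1/h},\qquad\text{where }\Lambda\le\pi\,e^{(H(h\eta)+h\eta\ln\kappa+o(1))t}.$$
The factor $4(4j)^{2h+2}$ is $e^{o(t)}$. By (\ref{eq:Q}) the whole expression is at most
$$\pi Q^{n/k+1}\exp\Big[t\Big(H(h\eta)+h\eta\ln\kappa+H(\eta)+O(\eta)+O(1/h)+o(1)\Big)\Big].$$
Choosing first $h$ large and then $\eta$ small makes the last factor at most $e^{\epsilon t}$ for large $n$.
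\end{proof}

\section{Solutions in a fixed box}\label{sec:upper}

We now prove Theorem \ref{thm:main}(a). It suffices to prove it with $2\epsilon$ in place of $\epsilon$, for $\epsilon$ so small that $\rho=(1+\epsilon)s\le1$ for large $n$. Put
$$g=\lceil d^{\rho}\rceil,\qquad m=\Big\lceil\frac{\rho n\ln d}{\ln g}\Big\rceil,\qquad B=[g]^m\times\{1\}^{n-m},\qquad k'=\frac{km}{n}.$$
Then $2\le g\le d$ and $m\le n$. Since $\ln d=o(\Delta)$, we have
\begin{equation}\label{eq:box}
|B|\ge\pi^{-(1+\epsilon)},\qquad m\ln g=(1+o(1))\rho n\ln d=\Theta(t),\qquad k'\ln g=\Theta(\Delta)=\omega(\ln t).
\end{equation}
The classical algorithm checks all entries of all points of the box $B$, and outputs an acceptable point of $B$ if there is one. It gives up if this would take more than $d^{(1+2\epsilon)sk}$ checks.

By passing to subsequences, we may assume that $g$ is constant or that $g\to\infty$. In the second case, for large $n$,
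\begin{equation}\label{eq:m}
1-\frac mn\le\frac{\ln(g/(g-1))}{\ln g}\le\frac1g .
\end{equation}

\subsection{The number of checks}

The number of entries to be checked is $\sum_cg^{|S_c\cap[m]|}$. If $g\to\infty$, then $|S_c\cap[m]|\le k=(1+o(1))k'$ by (\ref{eq:m}). If $g$ is constant, then $k'=\omega(\ln t)$, and by the Chernoff bound w.h.p.\ $|S_c\cap[m]|\le(1+o(1))k'$ for all $c$. In both cases the number is w.h.p.\ at most
$$t\,g^{(1+o(1))k'}=d^{(1+o(1))\rho k},$$
so the algorithm does not give up.

\subsection{The box contains an acceptable assignment}

Let $Z$ be the number of acceptable points of $B$, where both the scopes and the tables are random. Then $\E Z=\pi|B|$. Suppose that $x,x'\in B$ agree in $Y$ of the first $m$ coordinates. They have the same entry in a given constraint with probability at most
$$\sigma(Y)=\Big(1-\frac{m-Y}{n}\Big)^k .$$
If the two entries differ, their values are drawn from the table without replacement. So each pair of values has probability at most $1+\kappa\sigma(Y)+2d^{-k}$ times its probability under independence. The constraints are independent, and $td^{-k}\to0$ by (\ref{eq:box}). Also, $x$ and $x'$ are both acceptable with probability at most $\pi$. Hence
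\begin{equation}\label{eq:second}
\frac{\E Z^2}{(\E Z)^2}\le(1+o(1))\,\E\min\big\{\pi^{-1},\,e^{\kappa t\sigma(Y)}\big\},\qquad Y\sim\mathrm{Bin}(m,1/g).
\end{equation}
Choose a constant $0<\delta<1/2$ with $(1+\epsilon)(1-\delta-H(\delta)/\ln2)>1$. We split the expectation according to $Y$.

(1) The event $Y\ge(1-\delta)m$ has probability at most
$$e^{H(\delta)m}g^{-(1-\delta)m}\le|B|^{-(1-\delta-H(\delta)/\ln2)}=o(\pi).$$
Its contribution to (\ref{eq:second}) is $o(1)$.

(2) If $g$ is constant and $Y<(1-\delta)m$, then $t\sigma(Y)\le te^{-\delta k'}\to0$. The contribution is at most $1+o(1)$.

(3) If $g\to\infty$, then $\sigma(Y)\le(Y/m+1/g)^k$ by (\ref{eq:m}). For $Y\le m/\sqrt g$ this gives $t\sigma(Y)\le t(2/\sqrt g)^k\to0$, so the contribution is at most $1+o(1)$. For an integer $y$ with $m/\sqrt g<y<(1-\delta)m$, we use $t=O(m\ln g)$ and $k\to\infty$ to get, uniformly in $y$,
$$\kappa t\sigma(y)\le\kappa t\,\frac{2y}{m}\Big(1-\frac\delta2\Big)^{k-1}=o(y\ln g).$$
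Moreover $P(Y=y)\le(em/(yg))^y\le(e/\sqrt g)^y$. These values therefore contribute at most $\sum_{y\ge1}g^{-y/3}=o(1)$.

Thus $\E Z^2\le(1+o(1))(\E Z)^2$, and by Chebyshev's inequality $Z>0$ w.h.p. This proves the classical part of Theorem \ref{thm:main}(a).

For the quantum part we use Grover search \cite{Grover,BBHT}. It finds a marked point of $B$, if there is one, with probability at least $2/3$ after $O(\sqrt{|B|})$ reversible tests. One test of acceptability takes $2t$ checks. Repeating the search $\lceil\ln t\rceil$ times and verifying the answers succeeds w.h.p.\ with $d^{(1+o(1))\rho n/2}$ checks. The proof of Theorem \ref{thm:main} is complete.

\section{Hardness of model d-k-CSP}\label{sec:summary}

Table \ref{tab:result} gives the results for finding a solution in the four cases distinguished in \cite{XGZ}, and for $k=n$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
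\hline
Case & Conditions & Classical & Quantum\\
\hline
A & $d$ constant, $k/\ln n\to\infty$, $k=o(n)$ & $rk$ & $rk$\\
\hline
B & $d$ constant, $k=bn$, $0<b<1$ & $rk$ & between $rk/(1+b)$ and $r\min(k,n/2)$\\
\hline
C & $d,k\to\infty$, $k\ln d/\ln n\to\infty$, $k=o(n)$ & $rk$ & $rk$\\
\hline
D & $d\to\infty$, $k=bn$, $0<b<1$ & $rk$ & between $rk/(1+b)$ and $r\min(k,n/2)$\\
\hline
$k=n$ & any $d$ & $rn$ & $rn/2$\\
\hline
\end{tabular}
\caption{Logarithm to base $d$ of the number of checks needed to find a solution, up to a factor $1+o(1)$, for fixed $0<r<1$.}\label{tab:result}
\end{table}

We have the following observations.

(1) The exponent is linear in $r$ on the whole interval $(0,1)$. Nothing happens to it at $r=1/2$, where the clustering proof of \cite{XGZ} starts to apply. The instance has $td^k=d^{(1+o(1))k}$ entries, so as $r$ approaches 1 the classical exponent approaches that of reading the whole instance.

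(2) The cost has a geometric meaning. Given that $x$ is a solution, change the value of one variable. Each constraint containing this variable remains satisfied with probability $1-p-O(d^{-k})$. Under (\ref{eq:ass}), w.h.p.\ every variable lies in $(1+o(1))\Delta$ constraints. Given such scopes, the new assignment is a solution with probability $d^{-(1+o(1))rk}$. To leading order in the exponent, the classical number of checks is thus the inverse of the probability that a neighbor of a solution is a solution.

(3) Theorem \ref{thm:main} holds along every sequence satisfying (\ref{eq:ass}), so it has a uniform version. For every $\epsilon>0$ there is a constant $K$ such that, whenever $s\le1-\epsilon$ and $\Delta\ge K\ln(nd)$, the success probabilities are at least $1-\epsilon$ in (a) and at most $\epsilon$ in (b) and (c). Otherwise, counterexamples with $K\to\infty$ would form a sequence contradicting the theorem. This version covers model RB, with $d=n^\alpha$ and fixed $r<1$, for every sufficiently large constant $k$.

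We can also locate, up to a constant factor, the density at which polynomially many checks stop being enough.

\begin{corollary}
Let $d\le n^{O(1)}$, $k\ln d/\ln n\to\infty$ and $r\le1$. A solution can be found with probability at least $2/3$, for all large $n$, using $n^{O(1)}$ checks if and only if $r=O(\ln n/(k\ln d))$. This holds for classical and for quantum checks.
\end{corollary}

\begin{proof}
The condition on $r$ is equivalent to $\Delta=O(\ln n)$. If it fails, (\ref{eq:ass}) holds along a subsequence. There Theorem \ref{thm:main}(c) requires at least $d^{rk/3}=(1-p)^{-\Delta/3}$ checks, which is superpolynomial. If it holds, take $K$ from observation (3) with $\epsilon=1/3$, and add random constraints, if necessary, until $\Delta\ge K\ln(nd)$. We still have $\Delta=O(\ln n)$ and $r=o(1)$. So $(1-p)^{-4\Delta/3}=n^{O(1)}$ classical checks suffice.
\end{proof}

Satisfiable benchmarks are often made by hiding a solution: one draws a uniformly random assignment and conditions the instance on its being a solution.

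\begin{corollary}
Fix $r\ge1$ and $\epsilon>0$, and assume (\ref{eq:ass}). A classical algorithm with at most $d^{(1-\epsilon)k}$ checks outputs the hidden solution with probability $o(1)$. So does a quantum algorithm with at most $d^{(1-\epsilon)k/(1+k/n)}$ checks.
\end{corollary}

\begin{proof}
Take $f=0$. Whatever the scopes, a fixed assignment is a solution with probability $\pi$. So the conditioning does not change the law of the scopes. Given the scopes, the probability of outputting the hidden solution equals $d^{-n}\pi^{-1}$ times the success probability of the same algorithm in the original model. By Theorem \ref{thm:tail}, for any fixed $\epsilon'>0$ this is w.h.p.\ at most $e^{\epsilon't}d^{-\epsilon n}$. Since $t=O(n\ln d)$, it tends to zero when $\epsilon'$ is small.
\end{proof}

\section{The special case of scopes of linear length}\label{sec:linear}

If $k=n$, different assignments share no entries, and the problem is essentially unstructured search. Theorem \ref{thm:main} then gives the familiar exponents $rn$ and $rn/2$ \cite{Grover,BBBV}. It also shows that these exponents persist for $k=n-o(n)$. In particular, the extra factor $Q$ in the quantum part of Theorem \ref{thm:tail} cannot be removed in general.

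If $k=bn$ with $0<b<1$, and $0<r<1$ is fixed, both kinds of algorithm need exponentially many checks. For $b>1/2$ the quantum exponent is strictly smaller than the classical one. We have not determined the quantum exponent for $0<b<1$. Our upper and lower bounds on it differ by a factor of at most $3/2$.

\section{Conclusion}

For model d-k-CSP with $k\to\infty$, superpolynomial tables and fixed $0<r<1$, finding a solution takes $d^{(r+o(1))k}$ classical constraint checks. When $k=o(n)$, it takes the same number of quantum checks. In this regime and for this cost measure, the hardness suggested in \cite{XGZ} therefore holds for all algorithms and at every fixed density below the transition. The exponent is attained by inspecting one fixed box of assignments. The quantum exponent for $k=bn$, the exact exponent for small constant $k$, and the optimal running time are not determined here.

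\end{document}
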